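# Diffusion bridge with rough memory: exact pinning criterion and application to misspecified fish count models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonnegative diffusion bridge can be built by letting its reversion and noise coefficients explode at the terminal time. We determine when this construction still gives a bridge if the dynamics have rough memory. The model is a square-root stochastic Volterra equation whose kernel is completely monotone and comparable to $t^{H-1/2}$, where $0<H<1/2$. We assume that the coefficients vary by bounded factors on dyadic time scales and that the noise coefficient is nondecreasing up to a constant factor. We then obtain explicit necessary and sufficient conditions for pinning. With the coefficients of the Cox–Ingersoll–Ross bridge used for fish counts, the terminal value is attained if and only if $H>1/6$. For $H\le1/6$, the paths are almost surely unbounded although their mean and variance tend to zero, and no misspecification of finite relative entropy repairs this. For the same coefficients, we solve the entropy-penalized lower- and upper-bounding problems for the total count. The upper bound is finite up to and including a critical ambiguity aversion, and infinite beyond it.

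## 1. Introduction

### 1.1 Background

A bridge is a stochastic process whose paths take prescribed values at both ends of a time interval. One way to obtain a bridge from a stochastic differential equation is to let its coefficients explode at the terminal time [1]. Yoshioka [2] used this device to model the rate at which fish pass a point in a river between sunrise, $t=0$, and sunset, $t=1$. The result is the Cox–Ingersoll–Ross (CIR) bridge

$$\mathrm dX_t=\Big(a_t-\frac{r_t}{1-t}X_t\Big)\mathrm dt+\sigma_t\sqrt{\frac{r_t}{1-t}X_t}\,\mathrm dB_t,\qquad X_0=0,\tag{1}$$

where $a,r,\sigma$ are positive and continuous on $[0,1]$. Its paths return to zero at time 1. Other explosion speeds of the noise were studied in [3], where pinning was proved under a condition that makes the variance vanish at the terminal time.

Any fitted model may be misspecified. Hansen and Sargent [4] account for this by optimizing over alternative models with a relative entropy penalty. Yoshioka [5] applied their framework to (1) and obtained worst-case bounds of the expected total count, under a smallness condition in the case of the upper bound. That study identifies the balance between the exploding drift and noise as the basic difficulty of such models, and it leaves non-Markovian bridges as an open topic.

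The standard non-Markovian version of the CIR process is the Volterra square-root process [6]. With a rough kernel, it is the scaling limit of self-exciting counts with heavy-tailed memory [7], so it is a natural candidate for count data. Ackermann et al. [8] treated time-dependent coefficients. Moment bounds [9], moment explosions [10], and an atom at zero [11,12] are also known. These results concern bounded coefficients. To our knowledge, it has not been determined whether exploding coefficients turn this process into a bridge.

### 1.2 Aim and contribution

The aim of this study is to find the exact balance of reversion, noise, and memory that produces a bridge, and then to solve the misspecification problem for the non-Markovian version of (1). We consider

$$X_t=\int_0^tK(t-u)\Big\{(a_u-\rho_uX_u)\,\mathrm du+\sqrt{2c_uX_u}\,\mathrm dB_u\Big\},\qquad0\le t<1,\tag{2}$$

where $K$ is a completely monotone kernel of order $t^{H-1/2}$ with $0<H<1/2$. The reversion $\rho$ and the noise coefficient $c$ may explode at time 1, subject to the regularity conditions in **Assumption 1** below.

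Our main result, **Theorem 1**, gives explicit integral tests that decide whether the probability of pinning is zero, one, or strictly between them. When the noise explodes sufficiently fast, **Theorem 2** also determines the upper functions of the paths at the terminal time, up to a constant factor.

The answer differs qualitatively from the Markovian one. Without memory, strong noise never prevents the paths from converging. With rough memory, it can produce infinitely many short bursts that do not die out. For the coefficients of (1), **the process (2) is a bridge if and only if $H>1/6$**. Its mean and variance tend to zero for every $H$, so they do not reveal the failure. More generally, if $\rho$ and $c$ are both of order $(1-t)^{-\beta}$ with $\beta\geq0$, pinning holds exactly when

$$2H\le\beta<\frac{4H}{1-2H}.\tag{3}$$

Thus, speeding up the clock that is meant to enforce the terminal condition eventually destroys it.

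For the coefficients of (1), **Theorem 3** solves the two bounding problems without a smallness condition. It also shows that the upper bound jumps from a finite value to infinity at a critical ambiguity aversion.

The proofs rest on upper and lower estimates of the probability of a burst that match up to constants. They also require an almost sure bound on the input that the past feeds into the final moments of the day. We use the affine transform method of [6,8] and a restart formula in the spirit of [13]. The bound on the input is a removable singularity statement for a Riccati–Volterra equation, an idea borrowed from semilinear elliptic equations [14].

### 1.3 Structure of this paper

**Section 2** formulates the model. **Section 3** states the pinning criterion. **Section 4** applies it to the fish count model and treats the bounding problems. **Section 5** concludes. The theorems are proved in the **Appendix**.

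## 2. Diffusion bridge with memory and its misspecification

We specify the admissible kernels and coefficients, and then the misspecified models.

### 2.1 Formulation

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. A positive continuous function $f$ on $[0,1)$ is called *moderate* if $f_u\asymp f_t$ whenever $1/2\le(1-u)/(1-t)\le2$. Products of powers of $1-t$ and $\ln(e/(1-t))$ are moderate.

***Assumption 1***

- *The kernel $K$ is completely monotone on $(0,\infty)$, and $K(t)\asymp t^{H-1/2}$ on $(0,1]$ for some $0<H<1/2$.*
- *The source $a$ is positive and continuous on $[0,1]$.*
- *We have $\rho\ge0$, the functions $1+\rho$ and $c$ are moderate, and $c_u\lesssim c_t$ for $u\le t$.*

The kernels $t^{H-1/2}e^{-bt}$ with $b\ge0$ are examples. Under **Assumption 1**, equation (2) has a continuous nonnegative weak solution on $[0,1)$ that is unique in law (**Lemma 2**). It is defined on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ with a standard Brownian motion $B$. The pinning event is

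$$\Pi=\Big\{\lim_{t\uparrow1}X_t=0\Big\},$$

and we call $X$ a *bridge* if $\mathbb P(\Pi)=1$. Throughout, we use the exponents

$$\gamma=H+\frac12,\qquad p=\frac{1+2H}{4H},\qquad q=p-1=\frac{1-2H}{4H}.$$

### 2.2 Modeling uncertainties

A *misspecified model* is a probability measure $\mathbb Q\ll\mathbb P$ with finite relative entropy $R(\mathbb Q)=\mathbb E_{\mathbb Q}[\ln(\mathrm d\mathbb Q/\mathrm d\mathbb P)]$. This includes the finite-entropy Girsanov distortions of $B$ used in [4,5]. Let $\mathcal T=\int_0^1X_t\,\mathrm dt$ be the total count. For an ambiguity aversion $\psi>0$, the lower and upper bounds are

$$F_-(\psi)=\inf_{\mathbb Q}\Big\{\mathbb E_{\mathbb Q}[\mathcal T]+\frac{R(\mathbb Q)}\psi\Big\},\qquad F_+(\psi)=\sup_{\mathbb Q}\Big\{\mathbb E_{\mathbb Q}[\mathcal T]-\frac{R(\mathbb Q)}\psi\Big\}.\tag{4}$$

## 3. Pinning at the terminal time

We introduce three deterministic integrals and show that they decide whether $X$ is a bridge.

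### 3.1 Overview

The accumulated effects of reversion and noise on the terminal value are measured by

$$I_\rho=\int_0^1\rho_t(1-t)^{H-1/2}\,\mathrm dt,\qquad I_c=\int_0^1c_t(1-t)^{2H-1}\,\mathrm dt.$$

For a positive function $\varphi$, the third integral is

$$\Sigma(\varphi)=\int_0^1c_t^{\,q}\,\varphi_t^{-p}\exp\Big(-\frac{\varphi_t}{h_t}\Big)\mathrm dt,\qquad\text{where}\quad h_t=c_t\big(\rho_t+(1-t)^{-\gamma}\big)^{-1/p}.\tag{5}$$

Its heuristic meaning is as follows. A burst of duration $\tau$ has height of order $c\tau^{2H}$, and such bursts occur at a rate of order $1/(c\tau^\gamma)$. Bursts of height $x$ therefore occur at rate $c^qx^{-p}$. Reversion and the limited remaining time cut this law off at height $h_t$. Hence $\Sigma(\varphi)$ counts the bursts that cross $\varphi$. In the Markovian case $q=0$, so strong noise does not make bursts more frequent.

### 3.2 Mathematical analysis

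***Theorem 1***

*Under **Assumption 1**, exactly one of the following cases occurs.*

1. *$I_\rho+I_c<\infty$. Then $X_t$ converges almost surely as $t\uparrow1$, and $0<\mathbb P(\Pi)<1$.*
2. *$I_\rho+I_c=\infty$, and $\Sigma(\varepsilon)<\infty$ for every constant $\varepsilon>0$. Then $\mathbb P(\Pi)=1$.*
3. *$\Sigma(\varepsilon)=\infty$ for some constant $\varepsilon>0$. Then $\liminf_{t\uparrow1}X_t=0<\limsup_{t\uparrow1}X_t$ almost surely, so $\mathbb P(\Pi)=0$.*

The next theorem describes the size of the paths near the terminal time.

***Theorem 2***

*Suppose that **Assumption 1** holds and $I_c=\infty$. Let $\varphi$ be moderate, and set $\theta_*=\inf\{\theta>0:\Sigma(\theta\varphi)<\infty\}\in[0,\infty]$. There is a deterministic constant $C$ such that, almost surely,*

$$C^{-1}\theta_*\le\limsup_{t\uparrow1}\frac{X_t}{\varphi_t}\le C\theta_*.$$

***Remark 1.*** **Theorem 1** also shows how pinning responds to misspecification. In case 1 the benchmark is not a bridge, but the misspecified model $\mathbb P(\,\cdot\mid\Pi)$ is. In case 2 every misspecified model is a bridge, and in case 3 none is. For constant coefficients, $\mathbb P(\Pi)>0$ corresponds to the atom at zero found in [11,12].

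***Remark 2.*** Case 3 is caused by the singularity of the kernel. Suppose instead that $K$ is nonzero, completely monotone, and bounded, for example $K\equiv1$. Write (2) as $X=K*\mathrm dZ$. Then $Z\ge0$, because $Z$ is the convolution of $X$ with a nonnegative measure, the resolvent of the first kind of $K$. The martingale part of $Z$ is thus bounded below. Consequently $Z$ converges and $\int_0^1(\rho+c)X\,\mathrm dt<\infty$. Hence $X=K(0)Z+K'*Z$ converges, and its limit is zero whenever $\int_0^1(\rho+c)\,\mathrm dt=\infty$, however fast $c$ explodes.

## 4. Application

We specialize the criterion to the coefficients used for fish migration and then bound the total count.

### 4.1 Target models

The coefficients of (1) are $\rho_t=r_t/(1-t)$ and $c_t=\sigma_t^2\rho_t/2$. They satisfy

$$\rho_t\asymp c_t\asymp\frac1{1-t}.\tag{6}$$

***Corollary 1***

*Suppose that **Assumption 1** and (6) hold. Then, for every real $\chi$, almost surely,*

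$$\limsup_{t\uparrow1}\frac{X_t}{(1-t)^\chi}=\begin{cases}0,&\chi<\dfrac{6H-1}{2H+1},\\[2mm]\infty,&\chi\ge\dfrac{6H-1}{2H+1}.\end{cases}\tag{7}$$

*In particular, $X$ is a bridge if $H>1/6$ and is almost surely unbounded if $H\le1/6$. In both cases,*

$$\mathbb E[X_t]\lesssim1-t,\qquad\mathbb E[X_t^2]\lesssim(1-t)^{4H/(1+2H)}.\tag{8}$$

Next, let $\rho_t\asymp(1-t)^{-\alpha}$ and $c_t\asymp(1-t)^{-\beta}$ with $\alpha,\beta\ge0$. Then $h_t\asymp(1-t)^{\max\{\alpha,\gamma\}/p-\beta}$. The integral $\Sigma(\varepsilon)$ is finite exactly when this exponent is positive or $\beta q<1$. Since $\gamma/p<1/q$, **Theorem 1** gives **Table 1**. The case $\alpha=\beta$ yields (3).

**Table 1.** Pinning for power-law coefficients, where $\beta_*=\max\big\{\frac{4H}{1-2H},\frac{4H\alpha}{1+2H}\big\}$.

| Range of the exponents | $\mathbb P(\Pi)$ |
|---|---|
| $\alpha<H+1/2$ and $\beta<2H$ | strictly between 0 and 1 |
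| $\beta\ge\beta_*$ | 0 |
| all other cases | 1 |

For $\alpha=1$, pinning is equivalent to $H>\beta/(4+2\beta)$. As an illustration, the mean-field model in [3] gave $\beta\approx0.55$ for the Nagara River counts of 2023–2025. Adding memory while keeping this exponent requires $H$ to exceed approximately $0.11$.

### 4.2 Lower and upper bounds of the total count

The optimality equation for (4) is

$$V_t=\int_t^1K(u-t)\big(\theta-\rho_uV_u+c_uV_u^2\big)\mathrm du,\qquad0\le t\le1,\tag{9}$$

with $\theta=-\psi$ for the lower bound and $\theta=\psi$ for the upper bound. By a *solution* we mean a continuous function on $[0,1]$ that satisfies (9) and $|V_t|\lesssim1-t$.

***Theorem 3***

*Suppose that **Assumption 1** and (6) hold. There is $\psi_c\in(0,\infty)$ with the following properties.*

1. *Equation (9) has a unique solution $V^\theta$ for every $\theta<\psi_c$, and no solution for $\theta>\psi_c$.*
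2. *For all $\psi>0$ in the lower-bounding case, and for $0<\psi<\psi_c$ in the upper-bounding case,*
$$F_\pm(\psi)=\pm\frac1\psi\int_0^1a_tV_t^{\pm\psi}\,\mathrm dt.$$
*The optimizer is unique and equivalent to $\mathbb P$. Under it, $X$ solves (2) with $\rho$ replaced by $\rho-2cV^{\pm\psi}$, and $X$ is a bridge if and only if $H>1/6$.*
3. *$F_+(\psi_c)<\infty$, whereas $F_+(\psi)=\infty$ for every $\psi>\psi_c$.*

***Remark 3.*** Finiteness at $\psi_c$ uses $H<1/2$. For $K\equiv1$, equation (9) is an ordinary Riccati equation, whose blow-up is not integrable. With rough memory, the value $F_+$ stays bounded as the breakdown point is approached.

## 5. Conclusion

Under **Assumption 1**, we characterized the reversion and noise coefficients for which a rough square-root process is a bridge. The noise can be too strong for pinning, which does not happen with bounded kernels. For the coefficients of the CIR bridge, the critical index is $H=1/6$, and the worst-case bounds of the total count follow from one Riccati–Volterra equation.

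We have not identified the sharp constant in **Theorem 2**, and **Theorem 3** is restricted to (6). Multidimensional bridges and the estimation of $H$ from fish counts also remain to be studied.

## Appendix

We prepare five lemmas and then prove the results of the main text. **Assumption 1** is in force. Set

$$s_j=2^{-j},\qquad t_j=1-s_j,\qquad D_j=[t_j,t_{j+1}],$$

and let $\langle f\rangle_j$ be the average of $f$ over $D_j$. The symbol $*$ denotes convolution, with kernels vanishing at negative arguments. Constants may change between lines and do not depend on $j,k,\ell,x$ unless stated otherwise. Note that $c$ is bounded below, $h$ is moderate, and $2H=2\gamma-1=\gamma/p$.

Write $\mathrm dM=\sqrt{2cX}\,\mathrm dB$ and $\mathrm dZ=(a-\rho X)\,\mathrm dt+\mathrm dM$, with $M_0=Z_0=0$. The Burkholder–Davis–Gundy inequality with constant $2\sqrt k$ [15], together with Minkowski's inequality, gives

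$$\Big\|\int f\,\mathrm dM\Big\|_k^2\lesssim k\int f_u^2c_u\|X_u\|_{k/2}\,\mathrm du\tag{10}$$

for deterministic $f$ and $k\ge2$.

We also use *chaining* in the following form. Suppose that a continuous process on an interval of length at most $\tau$ satisfies $\|N_t-N_{t'}\|_k\le b(|t-t'|/\tau)^H$, where $k\ge2/H$. Then the $L^k$ norm of its oscillation is at most $Cb\sum_{i\ge0}2^{i/k-iH}\lesssim b$.

***Lemma 1***

*(a) There is a completely monotone function $L$ with $K*L=1$. On $(0,1]$, we have $L(t)\asymp t^{-\gamma}$ and $\nu(t):=-L'(t)\lesssim t^{-1-\gamma}$.*

*(b) For $\ell\ge0$, the solution of $K_\ell=K-\ell K*K_\ell$ is completely monotone, with $K_\ell\le K$ and $\ell\int_0^\infty K_\ell\le1$. There is $\eta\in(0,1]$ such that $K_\ell(t)\ge K(t)/2$ whenever $t\le1$ and $\ell t^\gamma\le\eta$.*

*(c) Let $0<d,\delta\le1$ and $\tau=(\ell+d^{-\gamma})^{-1/\gamma}$. Then*

$$\int_0^dK_\ell\lesssim\tau^\gamma,\qquad\int_0^dK_\ell^2\lesssim\tau^{2H},\qquad K_\ell^2*K_\ell\lesssim\tau^{2H}K_\ell\ \text{ on }(0,d],\tag{11}$$

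$$\int_{-\delta}^1\big(K_\ell(u+\delta)-K_\ell(u)\big)^2\mathrm du\lesssim\delta^{2H}.\tag{12}$$

***Proof of Lemma 1***

The existence and complete monotonicity of $L$ and $K_\ell$, and the bound $\ell\int K_\ell\le1$, are Theorems 5.4 and 3.1 in Chapter 5 of [16]. The resolvent $L$ has no atom because $K(0+)=\infty$.

Monotonicity gives $L(t)\int_0^tK\le1$ and $\nu(t)\le2L(t/2)/t$. Splitting $K*L(t)=1$ at $\varepsilon t$ gives $1\le C\varepsilon^{1-\gamma}+Ct^\gamma L(\varepsilon t)$. A small fixed $\varepsilon$ yields the lower bound for $L$ near zero, and $L$ is positive elsewhere. The rest of (b) follows from $K\ge K_\ell\ge K-\ell K*K\ge(1-C\ell t^\gamma)K$.

For (11), we have $\int_0^dK_\ell\le\min\{Cd^\gamma,1/\ell\}$ and $\int_0^dK_\ell^2\le\int_0^\tau K^2+K(\tau)\int_0^dK_\ell$. Next put $b=\eta^{1/\gamma}\tau/2$, so that $K_\ell\asymp K$ on $(0,2b]$. We claim that

$$K_\ell(u)K_\ell(t-u)\lesssim K(u\wedge b)K_\ell(t),\qquad0<u\le t/2.$$

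This is immediate for $t\le2b$. For $t>2b$, log-convexity of $K_\ell$ gives $K_\ell(t-b)/K_\ell(t)\le K_\ell(b)/K_\ell(2b)\lesssim1$, which settles the case $u\le b$. For $u>b$, log-convexity also gives $K_\ell(u)K_\ell(t-u)\le K_\ell(b)K_\ell(t-b)$. The claim follows, and therefore

$$K_\ell^2*K_\ell(t)\le2\int_0^{t/2}K_\ell(u)^2K_\ell(t-u)\,\mathrm du\lesssim K_\ell(t)\int_0^dK_\ell(u)K(u\wedge b)\,\mathrm du\lesssim\tau^{2H}K_\ell(t).$$

Finally, $(y-z)^2\le y^2-z^2$ for $y\ge z\ge0$, so the integral in (12) is at most $2\int_0^\delta K^2$. □

We will often use a *comparison principle*. On an interval $[S,T]\subset[0,1)$, write $\mathcal Kf(t)=\int_t^TK(u-t)f_u\,\mathrm du$, and define $\mathcal K_\ell$ in the same way from $K_\ell$. For bounded measurable $b$ and integrable $f$, the linear equation $V=\mathcal K(f-bV)$ has a unique integrable solution. It is equivalent to $V=\mathcal K_\ell(f+(\ell-b)V)$. If $f\ge0$ and $\ell\ge\max\{0,\sup b\}$, the Neumann series shows that $V\ge\mathcal K_\ell f\ge0$. The same holds for forward equations.

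Denote the solution for $b=\rho$ by $\mathcal Gf$. Then

$$\mathcal K_\ell f\le\mathcal Gf\le\mathcal Kf\qquad\text{for }f\ge0,\ \ell\ge\max_{[S,T]}\rho.\tag{13}$$

The next lemma collects the affine calculus of [6,8,13] in the form we need.

***Lemma 2***

*Equation (2) has a continuous nonnegative weak solution on $[0,1)$. It is unique in law, and all its moments are locally bounded. For $0\le S<T<1$, the following hold.*

*(a) Define the effective source $A_S(u)=a_u+\int_0^S\nu(u-v)X_v\,\mathrm dv$ for $u>S$. The function $A_S-a$ is nonnegative, nonincreasing, and integrable. For $t>S$ and $\ell\ge0$,*

$$X_t=\int_S^tK_\ell(t-u)\Big\{\big(A_S(u)-(\rho_u-\ell)X_u\big)\mathrm du+\mathrm dM_u\Big\}.\tag{14}$$

*(b) For bounded deterministic $v$, the process $\mathcal E_t(v)=\exp(\int_S^tv\,\mathrm dM-\int_S^tcv^2X\,\mathrm du)$ is a martingale on $[S,T]$. The density $\mathcal E_T(v)$ changes $\rho$ to $\rho-2cv$ on $[S,T]$.*

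*(c) If $f,V$ are bounded and deterministic, and $V=\mathcal K(f-\rho V+cV^2)$ on $[S,T]$, then*

$$\exp\Big(\int_S^TfX\,\mathrm du\Big)=\exp\Big(\int_S^TA_SV\,\mathrm du\Big)\mathcal E_T(V).\tag{15}$$

*For bounded $f\le0$, such a function $V$ exists. It satisfies $\mathcal Gf\le V\le0$ and is nondecreasing in $f$.*

***Proof of Lemma 2***

By Theorem 3.6 in [6], a stochastic Volterra system has a continuous nonnegative weak solution under the following conditions. Its kernel is diagonal, with nonzero completely monotone entries that obey a power bound of the type (12). Its coefficients are continuous with linear growth. When a coordinate is zero, its drift is nonnegative and its noise vanishes. We apply this to $(t,X_t)$ with kernel $\mathrm{diag}(1,K)$, freezing the coefficients after time $T$. Every continuous solution has bounded moments on $[0,T]$ by Lemma 1.2 in [8]. We prove (a)–(c) for any nonnegative such solution.

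(a) The stochastic Fubini theorem gives $L*X=Z$. Splitting this convolution at $S$ yields

$$\int_S^tL(t-u)X_u\,\mathrm du=Z_t-Z_S+\int_0^S\big(L(S-v)-L(t-v)\big)X_v\,\mathrm dv.$$

The last term is finite and equals $\int_S^t(A_S-a)$. Convolving with $K$ and differentiating gives (14) for $\ell=0$. Subtracting the convolution of that identity with $\ell K_\ell$ gives the general case.

(b) Stop $\mathcal E(v)$ at $\zeta_n=\inf\{t:\int_S^tX\ge n\}$. The stopped process is a square-integrable martingale and defines a measure $\mathbb Q_n$. By Girsanov's theorem, the bounded function $m_n(t)=\mathbb E_{\mathbb Q_n}[X_t]$ satisfies $m_n\le C+CK*m_n$, with $C$ independent of $n$. Gronwall's lemma bounds $m_n$ uniformly in $n$. Hence $\mathbb E[\mathcal E_T(v)]\ge\mathbb Q_n(\zeta_n>T)\to1$.

(c) Multiply (14), with $\ell=0$, by $f-\rho V+cV^2$ and integrate. The stochastic Fubini theorem gives

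$$\int_S^T(f-\rho V+cV^2)X\,\mathrm du=\int_S^TV\big\{(A_S-\rho X)\,\mathrm du+\mathrm dM\big\},$$

which is (15). If $f\le0$, a local solution satisfies $V\le0$ by comparison with $b=\rho-cV$. It also satisfies $V=\mathcal G(f+cV^2)\ge\mathcal Gf$, and therefore extends to $[S,T]$. Comparison applied to the difference of two solutions gives monotonicity in $f$.

Taking expectations in (15) with $S=0$ determines the Laplace functional of $X$ on $[0,T]$. This proves uniqueness in law. The laws for different $T$ are thus consistent. Since $Z=L*X$ is a functional of $X$, their projective limit is a weak solution on $[0,1)$. □

The next two lemmas estimate the probability of a burst from above and below.

***Lemma 3***

*Let $j\ge2$, $S\in D_{j-2}$, and $\mu_S=\int_S^{t_{j+1}}A_S$. On the event $\{\mu_S\le c_{t_j}s_j^\gamma\}$, for every $x>0$,*

$$\mathbb P\Big(\sup_{D_j}X>x\,\Big|\,\mathcal F_S\Big)\le C\mu_S\,c_{t_j}^{\,q}\,x^{-p}\exp\Big(-\frac x{Ch_{t_j}}\Big).\tag{16}$$

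***Proof of Lemma 3***

All probabilities and norms in this proof are conditional on $\mathcal F_S$. Shift time so that $[S,t_{j+1}]$ becomes $[0,d]$. Then $s_j\le d\le4s_j$, and $D_j$ lies in $[d/4,d]$. Let $\bar c$ be the maximum of $c$ on $[0,d]$, and let $\ell\ge0$ be any lower bound for the reversion there. Set

$$\tau=(\ell+d^{-\gamma})^{-1/\gamma},\qquad\bar h=\bar c\,\tau^{2H},\qquad m=\frac{\mu_S\tau^\gamma}d,\qquad\omega=K_\ell*A_S,\qquad N=K_\ell*\mathrm dM.$$

By (14), we have $0\le X\le\omega+N$. Chebyshev's integral inequality for the nonincreasing functions $K_\ell$ and $A_S-a$, together with $a\asymp1$, gives

$$\omega_t\lesssim m\quad(t\ge d/8).\tag{17}$$

Also, $\int_0^d\omega\le\mu_S\int_0^dK_\ell\lesssim md$.

***Step 1. Moments***

For $k=1,2,4,\dots$, put $\Phi_k(w)=w+(k\bar h)^{1-1/k}w^{1/k}$. This function is increasing and concave, and it vanishes at zero. Considering $w\ge k\bar h$ and $w<k\bar h$ separately gives $k\bar h\,\Phi_{k/2}\le2\Phi_k^2$ for $k\ge2$. We claim that

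$$\|X_t\|_k\le b_k\Phi_k(\omega_t),\qquad\sup_kb_k\lesssim1.\tag{18}$$

We can take $b_1=1$. By (11), $\bar c\int_0^dK_\ell^2\lesssim\bar h$ and $\bar c\,K_\ell^2*\omega\lesssim\bar h\omega$. If the bound holds for $k/2$, then (10) and Jensen's inequality give

$$\|N_t\|_k^2\lesssim b_{k/2}\,k\bar h\,\Phi_{k/2}(\omega_t)\lesssim b_{k/2}\Phi_k(\omega_t)^2.$$

We may therefore take $b_k=1+C\sqrt{b_{k/2}}$, which is a bounded sequence. This step does not use the restriction on $\mu_S$.

***Step 2. The supremum***

Let $d/4\le t<t+\delta\le d$ with $\delta\le\tau$, and put $f_u=K_\ell(t+\delta-u)-K_\ell(t-u)$. Then $\int f^2\lesssim\delta^{2H}$ by (12). We also have $\int f^2\omega\lesssim m\delta^{2H}$. On $u\ge d/8$, this follows from (17). On $u<d/8$, convexity gives $|f_u|\le\delta|K_\ell'(d/8)|\lesssim\delta\tau^\gamma/d^2$, so that part is at most $Cm\delta^2\tau^{2\gamma}/d^3\lesssim m\delta^{2H}$.

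As in **Step 1**, it follows that $\|N_{t+\delta}-N_t\|_k\lesssim(\delta/\tau)^H\Phi_k(m)$. Fix a power of two $k_0\ge2/H$. Chaining on at most $2d/\tau$ intervals gives

$$\mathbb E\Big[\sup_{D_j}X^k\Big]\le\frac d\tau\big(C\Phi_k(m)\big)^k,\qquad k=k_0,2k_0,4k_0,\dots$$

The restriction on $\mu_S$ implies $m/\bar h\le\mu_S/(\bar cd^\gamma)\le1$. The right side is thus at most

$$\frac{dm}{\tau\bar h}(Ck\bar h)^k=\mu_S\,\bar c^{\,q}\bar h^{-p}(Ck\bar h)^k.$$

Apply Markov's inequality with the largest admissible $k$ such that $Ck\bar h\le x/e$, or with $k_0$ if there is none. We obtain

$$\mathbb P\Big(\sup_{D_j}X>x\Big)\lesssim\mu_S\,\bar c^{\,q}\bar h^{-p}e^{-x/(C\bar h)},\qquad x\ge\bar h.\tag{19}$$

***Step 3. All heights***

First take $\ell=\min_{[0,d]}\rho$, and call the resulting height $\bar h_0$. Then $\bar h_0\asymp h_{t_j}$. For $x\ge\bar h_0$, (16) follows from (19) after absorbing $(x/\bar h_0)^p$ into the exponential.

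For $x<\bar h_0$, take $\ell=(\bar c/x)^p$, which exceeds $d^{-\gamma}$. Let $\mathbb Q$ be the measure in **Lemma 2**(b) with $v=-\ell/(2c)$. Its reversion is $\rho+\ell$. **Steps 1 and 2** apply under $\mathbb Q$ with this $\ell$, and now $\bar h\asymp x$ and $\bar h\le x$. Hence $\mathbb Q(\sup_{D_j}X>x)\lesssim\mu_S\bar c^{\,q}x^{-p}$. The conditional relative entropy obeys the same bound:

$$R(\mathbb Q)=\mathbb E_{\mathbb Q}\Big[\int_0^d\frac{\ell^2X_u}{4c_u}\mathrm du\Big]\lesssim\frac{\ell^2}{\bar c}\int_0^d\omega\le\frac{\ell\mu_S}{\bar c}=\mu_S\,\bar c^{\,q}x^{-p}.$$

Relative entropy dominates the squared Hellinger distance, so $\mathbb P(E)\le2\mathbb Q(E)+2R(\mathbb Q)$ for every event $E$. This proves (16) for $x<\bar h_0$. □

***Lemma 4***

*Let $[S,S+\tau]\subset D_j$ with $\tau>0$ and $\tau^\gamma\max_{D_j}\rho\le\eta$. Set $\bar h=c_{t_j}\tau^{2H}$. For every $x>0$, almost surely,*

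$$\mathbb P\Big(\frac1\tau\int_S^{S+\tau}X_u\,\mathrm du>x\,\Big|\,\mathcal F_S\Big)\ge\frac{\tau^{1-\gamma}}{Cc_{t_j}}\exp\Big(-\frac{Cx}{\bar h}\Big).\tag{20}$$

***Proof of Lemma 4***

We again condition on $\mathcal F_S$. Put

$$T=S+\tau,\qquad Y=\frac1{\bar h\tau}\int_S^TX\,\mathrm du,\qquad v=\frac1{c_{t_j}\tau^\gamma},\qquad\lambda=v\int_S^TA_S.$$

***Step 1. Cumulants***

Define $V_1=\mathcal G(1/(\bar h\tau))$ and $V_k=\mathcal G(c\sum_{i=1}^{k-1}V_iV_{k-i})$ for $k\ge2$. By (13) and **Lemma 1**(b),

$$\tfrac12K(\tau)\int_t^Tf\le\mathcal Gf(t)\le C\tau^\gamma\sup f\qquad(f\ge0).$$

The upper bound and the Catalan recursion give $0\le V_k\le C^kv$. For small $|\theta|$, the series $\sum_k\theta^kV_k$ thus solves the equation in **Lemma 2**(c) with $f=\theta/(\bar h\tau)$. Consequently, the cumulants of $Y$ are $\kappa_k=k!\int_S^TA_SV_k$. They satisfy $0\le\kappa_k\le k!\,C^k\lambda$, and $\mathbb E[e^{\theta_0Y}]\le e^\lambda$ for a constant $\theta_0>0$.

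For a lower bound, put $z=(T-t)/\tau$. Since $V_{2k}\ge\mathcal G(cV_k^2)$, induction over $k=1,2,4,\dots$ gives

$$V_k\ge v\,e_kz^{2k-1},\qquad e_1=b,\qquad e_{2k}=\frac{b\,e_k^2}{4k},$$

with a small constant $b>0$. The series $\sum_i2^{-i}\ln(2^{i+2}/b)$ converges, so $e_k\ge C^{-k}$. The first half of $[S,T]$, where $z\ge1/2$, carries a fixed fraction of $\int_S^TA_S$. Hence

$$\mathbb E[Y^k]\ge\kappa_k\ge\lambda(k/C)^k,\qquad k=1,2,4,\dots\tag{21}$$

The first inequality holds because all cumulants are nonnegative.

***Step 2. The tail***

Let $k\ge2$ be a power of two. If $\lambda\ge k$, then $\mathbb E[Y]\asymp\lambda$ and $\mathbb E[Y^2]\lesssim\lambda^2$. The Paley–Zygmund inequality gives $\mathbb P(Y>k/C)\ge1/C$.

If $\lambda<k$, then $\mathbb E[Y^{2k}]\le(2k)!\,\theta_0^{-2k}(e^\lambda-1)\le\lambda(Ck)^{2k}$. For every $y>0$,

$$\mathbb E[Y^k]\le y^{k-1}\mathbb E[Y]+\mathbb E[Y^{2k}]^{1/2}\,\mathbb P(Y>y)^{1/2}.$$

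Take $y=k/C'$, with $C'$ so large that the first term is at most half of the lower bound in (21). Then $\mathbb P(Y>y)\ge\lambda C^{-k}$.

In both cases $\mathbb P(Y>k/C)\ge\min\{1,\lambda\}C^{-k}$. Moreover, $\min\{1,\lambda\}\gtrsim\tau^{1-\gamma}/c_{t_j}$, since $A_S\ge a$ and $c$ is bounded below. Choosing the smallest admissible $k\ge Cx/\bar h$ proves (20). □

To use **Lemma 3**, we must control $\mu_S$. We will do so through

$$J=\int_0^1(1-t)^{-1-\gamma}X_t\,\mathrm dt.$$

***Lemma 5***

*We have $\mathbb P(J<\infty)>0$. If $I_c=\infty$, then $\mathbb P(J<\infty)=1$.*

***Proof of Lemma 5***

In this proof, deterministic functions are written in terms of $s=1-t$. For $0<\theta\le1$, let $-U=-U_{\theta,n}$ be the solution in **Lemma 2**(c) on $[0,t_n]$ with $f=-\theta s^{-1-\gamma}$. Extend $U$ by zero for $s<s_n$. Set $W=L*U\ge0$ and $\Theta(s)=\int_0^sU$. The equation for $U$ implies

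$$W'(s)\le\theta s^{-1-\gamma}-c(s)U(s)^2.\tag{22}$$

***Step 1. A bound independent of the truncation***

Let $s\le1/2$. Integrate (22) from $u$ to $2s$, and average over $u\in[s/2,s]$. Since $\int_0^sW\le\Theta(s)\int_0^sL$, we obtain

$$\int_s^{2s}cU^2\lesssim s^{-\gamma}\big(\Theta(s)+\theta\big).$$

The Cauchy–Schwarz inequality bounds $\Theta(2s)-\Theta(s)$ and yields

$$\sqrt{\Theta(2s)+\theta}-\sqrt{\Theta(s)+\theta}\lesssim\big(s^{1-\gamma}/c(s)\big)^{1/2}.$$

Sum over the scales $2^{-i}s$, $i\ge1$, using $c(2^{-i}s)\gtrsim c(s)$ and $\gamma<1$. This gives

$$\Theta(s)\lesssim\theta+s^{1-\gamma}/c(s),\qquad0<s\le1,\tag{23}$$

uniformly in $n$ and $\theta$.

The function $U_{\theta,n}$ is nondecreasing in both parameters. By (23), the iterated limit $U_0=\lim_{\theta\downarrow0}\lim_{n\to\infty}U_{\theta,n}$ exists almost everywhere and in $L^1$. Taking expectations in (15) and passing to these limits gives

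$$\mathbb P(J<\infty)=\exp\Big(-\int_0^1aU_0\Big)>0.$$

***Step 2. The limit vanishes if $I_c=\infty$***

Define $W_0$ and $\Theta_0$ from $U_0$ as above. By (22) and Fatou's lemma, $W_0'\le-cU_0^2$ in the sense of distributions on $(0,1)$. We choose the nonincreasing right-continuous version of $W_0$. We have $W_0\ge L\Theta_0$ and $\Theta_0(s)=K*W_0(s)\ge W_0(s)\int_0^sK$. Together with (23), these give

$$W_0(s)\asymp s^{-\gamma}\Theta_0(s)\lesssim\frac1{c(s)s^{2H}}.\tag{24}$$

Suppose that $U_0\ne0$. Then $W_0(z_0)>0$ for some $z_0\in(0,1)$. For a large constant $\Lambda$, put

$$z_i=z_0\Lambda^{-i},\qquad y_i=W_0(z_i)>0,\qquad g_i=c(z_i)z_i^{2H}.$$

We claim that $1/y_i-1/y_{i+1}\gtrsim g_i$. If $y_{i+1}\ge2y_i$, this follows from $g_iy_i\lesssim1$. Otherwise, (24) gives $\Theta_0(z_{i+1})\le C\Lambda^{-\gamma}\Theta_0(z_i)\le\Theta_0(z_i)/2$. The Cauchy–Schwarz inequality then yields

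$$y_{i+1}-y_i\ge\int_{z_{i+1}}^{z_i}cU_0^2\gtrsim\frac{c(z_i)\Theta_0(z_i)^2}{z_i}\asymp g_iy_i^2,$$

and dividing by $y_iy_{i+1}\le2y_i^2$ proves the claim.

Summing over $i$ gives $\sum_ig_i\lesssim1/y_0$. Since $c$ is moderate, this forces $I_c<\infty$. Hence $U_0=0$ when $I_c=\infty$. □

We now prove the results of the main text, starting with **Theorem 2**.

***Proof of Theorem 2***

***Step 1. The input from the past***

For $S\in D_{j-2}$,

$$\mu_S\le Cs_j+\int_0^S\big(L(S-v)-L(1-v)\big)X_v\,\mathrm dv.\tag{25}$$

If $1-v\ge8s_j$, the kernel in (25) is at most $4s_j\nu(S-v)\lesssim s_j(1-v)^{-1-\gamma}$. If $1-v<8s_j$, its average over $S\in D_{j-2}$, counting only $S>v$, is at most $Cs_j^{-\gamma}\lesssim s_j(1-v)^{-1-\gamma}$. Therefore,

$$\langle\mu\rangle_{j-2}\lesssim s_j\Big(1+\int_0^{t_j}(1-v)^{-1-\gamma}X_v\,\mathrm dv\Big)\le s_j(1+J).\tag{26}$$

***Step 2. The upper bound***

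Suppose that $\Sigma(\theta\varphi)<\infty$. Put $x_j=C_1\theta\varphi_{t_j}$ and $E_j=\{\sup_{D_j}X>x_j\}$. On $\{J\le n\}$, (26) shows that $\mu_S\le C_ns_j$ for at least half of the times $S\in D_{j-2}$. For large $j$ we have $C_ns_j\le c_{t_j}s_j^\gamma$, so **Lemma 3** gives

$$\mathbb P(E_j,\,J\le n)\le\frac2{|D_{j-2}|}\int_{D_{j-2}}\mathbb P(E_j,\,\mu_S\le C_ns_j)\,\mathrm dS\lesssim C_ns_j\,c_{t_j}^{\,q}x_j^{-p}e^{-x_j/(Ch_{t_j})}.$$

Choose $C_1$ large, independently of $\theta$ and $n$. Since $c,h,\varphi$ are moderate, the sum of the right sides over $j$ is then at most $CC_n\Sigma(\theta\varphi)$. The Borel–Cantelli lemma and **Lemma 5** show that almost surely only finitely many $E_j$ occur. Hence $\limsup X_t/\varphi_t\le C\theta$.

***Step 3. The lower bound***

Suppose that $\Sigma(\theta\varphi)=\infty$, and put $x_j=\theta\varphi_{t_j}/C_2$. Divide $D_j$ into equal intervals whose length $\tau_j$ satisfies the hypothesis of **Lemma 4** and

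$$\tau_j^{-\gamma}\asymp\rho_{t_j}+s_j^{-\gamma}+(c_{t_j}/x_j)^p.$$

Then $c_{t_j}\tau_j^{2H}\asymp\min\{h_{t_j},x_j\}$. For each small interval, consider the event that $X$ exceeds $x_j$ there, and its conditional probability given the past at the left endpoint. By (20), the sum of these probabilities over the intervals in $D_j$ is at least

$$\frac{s_j}{Cc_{t_j}\tau_j^\gamma}e^{-Cx_j/h_{t_j}}\gtrsim s_j\,c_{t_j}^{\,q}x_j^{-p}e^{-Cx_j/h_{t_j}}.$$

For $C_2$ large, independently of $\theta$, the sum over $j$ dominates a positive multiple of $\Sigma(\theta\varphi)$ and therefore diverges. By Lévy's conditional Borel–Cantelli lemma, infinitely many of these events occur almost surely. Hence $\limsup X_t/\varphi_t\ge\theta/C$.

The integral $\Sigma(\theta\varphi)$ is nonincreasing in $\theta$. Applying **Step 2** to rational $\theta>\theta_*$ and **Step 3** to positive rational $\theta<\theta_*$ completes the proof. □

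***Proof of Theorem 1***

***Step 1. The case $I_c=\infty$***

Put $g_j=c_{t_j}s_j^{2H}$, so that $\sum_jg_j\asymp I_c$. If $I_c<\infty$, then $c_t^q\lesssim(1-t)^{\gamma-1}$, and $\Sigma(\varepsilon)<\infty$ for every $\varepsilon$. The three cases are therefore exclusive and exhaustive, and case 3 requires $I_c=\infty$.

When $I_c=\infty$, **Theorem 2** with $\varphi\equiv1$ gives the assertions about the upper limit. The lower limit is zero because $J<\infty$. In the remaining steps we assume $I_c<\infty$, and constants may depend on the order $k$ of a moment.

***Step 2. The stochastic convolution converges***

Let $N=K*\mathrm dM$. Since $c_u\lesssim c_{u+1-t}$, we have $\int_0^tK(t-u)^2c_u\,\mathrm du\lesssim I_c$. From $0\le X\le K*a+N$ and (10),

$$\|X_t\|_k\le C+C\sup_{u\le t}\|X_u\|_k^{1/2}.$$

All moments of $X$ are thus bounded on $[0,1)$. The martingale $\tilde N_t=\int_0^tK(1-u)\,\mathrm dM_u$ is bounded in $L^2$ and converges to a limit $\tilde N_1$. By (10), (12), and chaining,

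$$\mathbb E\Big[\sup_{t\in D_j}|N_t-N_{t_j}|^2\Big]+\mathbb E\big[|N_{t_j}-\tilde N_{t_j}|^2\big]\lesssim g_j.$$

These bounds are summable, so $N_t\to\tilde N_1$ almost surely.

***Step 3. The terminal value***

Because $K$ is nonincreasing,

$$0\le X_t\le K*a(t)+N_t-\int_0^tK(1-u)\rho_uX_u\,\mathrm du.$$

Hence, almost surely, $X$ is bounded, $\int_0^1K(1-u)\rho_uX_u\,\mathrm du<\infty$, and

$$\limsup_{t\uparrow1}X_t\le\xi:=K*a(1)+\tilde N_1-\int_0^1K(1-u)\rho_uX_u\,\mathrm du.$$

Considering $1-u\ge2s_j$ and $1-u<2s_j$ separately gives $\langle K(\cdot-u)\rangle_j\lesssim K(1-u)$. Dominated convergence in (2) then shows that $\langle X\rangle_j\to\xi$. Moreover,

$$\sum_js_j^\gamma(1+\rho_{t_j})\langle X\rangle_j\asymp\int_0^1K(1-u)(1+\rho_u)X_u\,\mathrm du<\infty.$$

If $I_\rho=\infty$, this forces $\xi=0$, which completes case 2.

***Step 4. The case $I_\rho+I_c<\infty$***

Splitting the integral according to whether $t-u$ exceeds $1-t$, and using moderation, we find

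$$\sup_{S\le t<1}\int_S^tK(t-u)\rho_u\,\mathrm du\lesssim\delta(S):=\int_S^1K(1-u)(1+\rho_u)\,\mathrm du.$$

Here $\delta(S)\to0$ as $S\uparrow1$. Since $X$ is bounded, we can pass to the limit in (2) and obtain $X_t\to\xi$. The limit is zero on $\{J<\infty\}$, so $\mathbb P(\Pi)>0$ by **Lemma 5**.

By comparison, $\mathbb E[X_t]\ge m_t$, where $m=K*(a1_{[S,1)}-\rho m)$. Since $0\le m\lesssim(1-S)^\gamma$,

$$\liminf_{t\uparrow1}m_t\ge\big(C^{-1}-C\delta(S)\big)(1-S)^\gamma,$$

which is positive for $S$ near 1. Uniform integrability gives $\mathbb E[\xi]>0$, and hence $\mathbb P(\Pi)<1$. □

***Proof of Corollary 1***

Write $s=1-t$. Under (6), we have $I_c=\infty$ and $h_t\asymp s^{1/p-1}$. Let $\varphi_t=s^\chi$ and

$$\chi_*=\frac{1-q}p=\frac2p-1=\frac{6H-1}{2H+1}.$$

If $\chi<\chi_*$, then $\int_0^1s^{-q-p\chi}\,\mathrm ds<\infty$, so $\theta_*=0$. If $\chi\ge\chi_*$, this integral diverges and $\varphi/h$ is bounded, so $\theta_*=\infty$. **Theorem 2** gives (7).

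For (8), let $t\in D_j$ with $j\ge2$, and let $S\in D_{j-2}$. Use (17) and (18) with $\ell=\min_{[S,t_{j+1}]}\rho\asymp1/s$. Then $m\asymp\mu_S$, so

$$\mathbb E[X_t\mid\mathcal F_S]\lesssim\mu_S,\qquad\mathbb E[X_t^2\mid\mathcal F_S]\lesssim\mu_S^2+h_t\mu_S.$$

By (26),

$$\mathbb E[X_t]\lesssim\mathbb E[\langle\mu\rangle_{j-2}]\lesssim s\Big(1+\int_0^t(1-v)^{-1-\gamma}\mathbb E[X_v]\,\mathrm dv\Big).$$

Since $s^{-\gamma}$ is integrable, Gronwall's lemma bounds the bracket. This proves the first estimate.

Apply Minkowski's inequality to (25) and average over $S$ in the same way. This gives

$$\|X_t\|_2\lesssim s(1+Q_t)+s^{1/(2p)},\qquad Q_t=\int_0^t(1-v)^{-1-\gamma}\|X_v\|_2\,\mathrm dv.$$

As $1/(2p)<\gamma<1$, Gronwall's lemma yields $Q_t\lesssim s^{1/(2p)-\gamma}$. Hence $\|X_t\|_2\lesssim s^{1/(2p)}$. □

***Proof of Theorem 3***

The Gibbs variational principle [17], applied to $\mathcal T\wedge n$ with $n\to\infty$, gives

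$$F_\pm(\psi)=\pm\psi^{-1}\ln\mathbb E[e^{\pm\psi\mathcal T}].\tag{27}$$

If the probability measure with density proportional to $e^{\pm\psi\mathcal T}$ exists and has finite entropy, it is the unique optimizer.

***Step 1. Verification***

Let $V$ be a solution of (9). Then $\rho V$, $cV$, and $cV^2$ are bounded, and $\mathbb E\int_0^1(\rho+c)X\,\mathrm dt<\infty$ by (8). The proof of (15) therefore applies on $[0,1]$ and gives

$$e^{\theta\mathcal T}=\exp\Big(\int_0^1aV\Big)\mathcal E_1(V).$$

Under the density $\mathcal E_T(V)$ with $T<1$, the reversion $\rho-2cV$ is bounded below uniformly in $T$. The mean of $X$ on $[0,T]$ is thus uniformly bounded. So is the entropy, which is the mean of $\int_0^TcV^2X$. Hence $\mathcal E(V)$ is uniformly integrable, its limit has finite entropy, and

$$\ln\mathbb E[e^{\theta\mathcal T}]=\int_0^1aV.\tag{28}$$

Together with Girsanov's theorem and **Corollary 1**, this proves assertion 2 whenever a solution exists. Equation (9) does not involve $a$, while (28) holds for every positive continuous $a$. The solution is therefore unique.

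***Step 2. The linear operator and the case $\theta\le0$***

Choose $C_0$ such that $C_0(1-t)\rho_t\ge1$. On $[0,T]$, the function $\bar V_t=C_0(1-t)$ equals $\mathcal Kg$, where

$$g_t=C_0\Big((1-T)L(T-t)+\int_0^{T-t}L\Big)\ge0.$$

Thus $\bar V=\mathcal G(g+\rho\bar V)\ge\mathcal G1$. For bounded $f\ge0$, the functions $\mathcal Gf$ increase with $T$. Their limit as $T\uparrow1$, again denoted by $\mathcal Gf$, solves the linear equation on $[0,1]$ by bounded convergence. It is continuous and satisfies

$$0\le\mathcal Gf(t)\le C_0(1-t)\sup_{[t,1)}f,\qquad\|\mathcal Gf\|_{L^\infty}\lesssim\|f\|_{L^2}.\tag{29}$$

For $\theta\le0$, the solutions in **Lemma 2**(c) with $f=\theta$ decrease with $T$ and lie between $\theta\bar V$ and 0. Their limit solves (9).

***Step 3. The critical value***

On $[0,1]$, set $V_1=\mathcal G1$ and $V_k=\mathcal G(c\sum_{i=1}^{k-1}V_iV_{k-i})$. By (29) and the Catalan recursion,

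$$0\le V_k(t)\le C^k(1-t)^k.\tag{30}$$

Thus $\sum_k\theta^kV_k$ solves (9) for small $|\theta|$. By (28),

$$\mathbb E[e^{\psi\mathcal T}]=\exp\Big(\sum_{k\ge1}\psi^k\int_0^1aV_k\Big)\tag{31}$$

for small $\psi\ge0$. Both sides expand into power series with nonnegative coefficients, so (31) holds in $[1,\infty]$ for all $\psi\ge0$.

Let $\psi_c>0$ be the radius of convergence of the series in the exponent. **Lemma 4** gives an exponential lower bound on the tail of $\mathcal T$, so $\psi_c<\infty$. For $\psi>\psi_c$, (27) and (31) give $F_+(\psi)=\infty$, and **Step 1** rules out a solution.

***Step 4. Existence for $0<\psi<\psi_c$***

By (30), there is $\delta>0$ such that

$$\psi_c^kV_k(t)\le2^{-k}(1-t)/\delta,\qquad t\ge1-\delta.\tag{32}$$

Fix $\psi'\in(\psi,\psi_c)$ and put $v_k=(\psi')^kV_k$. Then $\sup_k\|v_k\|_{L^1}<\infty$. Since $c$ is bounded on $[0,1-\delta]$, (29) and (32) give

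$$\|v_k\|_{L^\infty}\lesssim1+\sum_{1\le i\le k/2}\|v_iv_{k-i}\|_{L^2}\lesssim1+\sum_{1\le i\le k/2}\|v_i\|_{L^\infty}\|v_{k-i}\|_{L^\infty}^{1/2}.$$

The growth rate $b=\limsup_kk^{-1}\ln^+\|v_k\|_{L^\infty}$ is finite by (30). The last inequality implies $b\le3b/4$, so $b=0$. Hence $V^\psi=\sum_k(\psi/\psi')^kv_k$ converges uniformly. It satisfies $V^\psi_t\lesssim1-t$ by (32), and summing the equations for $V_k$ shows that it solves (9). This completes assertions 1 and 2.

***Step 5. Finiteness at the critical value***

Let $V=V^\psi$ with $0<\psi<\psi_c$, and put $\zeta(u)=\int_0^uK\asymp u^\gamma$. Integrating (9) over $[0,1]$ gives

$$\int_0^1V=\int_0^1\zeta\,(\psi-\rho V+cV^2).$$

By (32), $\int_0^1\rho V\lesssim1+\int_0^1V$ uniformly in $\psi$. Hence $\int_0^1\zeta cV^2\lesssim1+\int_0^1V$. The function $1/(\zeta c)$ is integrable because $\gamma<1$. The Cauchy–Schwarz inequality now yields

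$$\Big(\int_0^1V\Big)^2\le\int_0^1\frac1{\zeta c}\int_0^1\zeta cV^2\lesssim1+\int_0^1V.$$

Thus $\int_0^1V^\psi$ stays bounded as $\psi\uparrow\psi_c$. Monotone convergence in (28) gives $F_+(\psi_c)<\infty$. □
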